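\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Second-order asymptotics for the eigenvalues of random banded Hessenberg matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n\times n$ Hessenberg matrices of fixed bandwidth with ones on the superdiagonal and independent complex entries, identically distributed along each diagonal. We assume that the entries have a finite moment of some positive order and that at least one diagonal is not deterministic. For every compactly supported $C^2$ test function, we find the limit and the exact $1/n$ term of the mean empirical spectral distribution. We also prove a central limit theorem and, when the limiting variance is positive, a law of the iterated logarithm. All the limits are expressed through Weyl functions, which we define almost everywhere in the plane as limits of Hermite-Pad\'e approximants.
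\end{abstract}

\section{Introduction}

Monic polynomials generated by a recurrence with $p+2$ terms are the characteristic polynomials of the truncations of a banded Hessenberg matrix. Orthogonal polynomials on the real line ($p=1$) and multiple orthogonal polynomials are the standard examples. For bounded coefficients, Kalyagin \cite{Kal} showed that such polynomials are the denominators of Hermite-Pad\'e approximants to the Weyl functions of the matrix. This describes them very accurately near infinity. In this paper we show that, when the coefficients are random, information available near infinity can be carried into the region where the zeros lie.

Fix an integer $p\geq1$ and Borel probability measures $\mu_0,\ldots,\mu_p$ on $\C$. We work under the following assumptions.
\begin{itemize}
\item[(a1)] The random variables $a_j^{(k)}$, $j\in\Z$, $0\le k\le p$, are independent, and $a_j^{(k)}$ has law $\mu_k$.
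\item[(a2)] For some $\delta>0$, $\int|x|^\delta\,d\mu_k(x)<\infty$ for all $k$.
\item[(a3)] At least one $\mu_k$ is not a point mass, and $\mu_p(\{0\})<1$.
\end{itemize}
The first condition in (a3) excludes deterministic Toeplitz matrices \cite{SS}, which we do not treat. The second says that $p$ is the true number of subdiagonals. Let
\[
H_{n}=\begin{pmatrix}
a_{1}^{(0)} & 1 & & & 0 \\
\vdots & \ddots & \ddots \\
a_{1}^{(p)} & & \ddots & \ddots & \\
 & \ddots & & \ddots & 1 \\
0 &  & a_{n-p}^{(p)} & \cdots & a_{n}^{(0)}
\end{pmatrix},
\qquad Q_n(z)=\det(zI_n-H_n)=\prod_{i=1}^n(z-\lambda_{i,n}),
\]
and let $\sigma_n=\frac1n\sum_i\delta_{\lambda_{i,n}}$. Denote by $q_{n,j}$ the characteristic polynomial of $H_n$ with its first $j$ rows and columns removed. The approximants in Kalyagin's theorem are the quotients $q_{n,j}/Q_n$. Wherever the limit exists, we put
\begin{equation}\label{def:phi}
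\phi_j(z):=\lim_{n\to\infty}\frac{q_{n,j}(z)}{Q_n(z)},\qquad 0\le j\le p.
\end{equation}
We define $\psi_j$ in the same way from the reflected variables $b_i^{(k)}:=a_{-i-k}^{(k)}$, $i\ge1$, and set
\begin{equation}\label{def:W}
W(z):=\frac{1}{z-\sum_{k=0}^p\sum_{j=0}^k a_{-j}^{(k)}\,\phi_{k-j}(z)\,\psi_j(z)}.
\end{equation}
For bounded entries and large $|z|$, the limits exist and are the Weyl functions of two independent one-sided operators.

This model was studied, for compactly supported $\mu_k$, by L\'opez-Garc\'ia and Prokhorov \cite{LP}. Their main theorem is that
\begin{equation}\label{eq:LP}
\lim_{n\to\infty}\E\int x^\ell\,d\sigma_n(x)=\E([W]_{\ell+1}),\qquad \ell\ge0,
\end{equation}
where $[W]_{\ell+1}$ is the coefficient of $z^{-\ell-1}$ in the expansion of $W$ at infinity. Such moments do not determine a measure in the plane. For instance, if all the $\mu_k$ are rotation invariant, they vanish for every $\ell\geq1$.

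For $p=1$, Goldsheid and Khoruzhenko \cite{GK} proved that $\sigma_n$ converges weakly almost surely. They allow dependence within a row, require a negative moment of the off-diagonal entries, and give no rate. The closest quantitative result that we know is due to Deroin and Dujardin \cite[Theorem C]{DD}. It concerns level sets of traces of random products in holomorphic families of subgroups of $\mathrm{PSL}(2,\C)$, and gives the rate $O(\log n/n)$ for the mean under an arithmetic or a geometric hypothesis. For self-adjoint random Schr\"odinger operators, central limit theorems for linear statistics were obtained by Kirsch and Pastur \cite{KP} and by Pastur and Shcherbina \cite{PS}. Non-Hermitian band matrices of growing bandwidth belong to a different regime, that of the circular law; see Han \cite{Han}.

We replace the powers $x^\ell$ in \eqref{eq:LP} by general $C^2$ functions, and determine the next term both for the mean and for the random measure. Our first result gives a meaning to $\phi_j$ and $W$ in the whole plane. We write $D_R=\{|z|<R\}$, $R\ge1$, and denote area measure by $d^2z$. ``Almost every $z$'' always refers to area.

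\begin{theorem}\label{theo:HP}
Assume (a1)--(a3). Almost surely, for almost every $z\in\C$, the limits \eqref{def:phi} exist,
\[
\limsup_{n\to\infty}\Big|\frac{q_{n,j}(z)}{Q_n(z)}-\phi_j(z)\Big|^{1/n}<1,\qquad 1\le j\le p,
\]
and $\phi_1(z)$, $W(z)$ are finite and nonzero. The functions $\E|\log|\phi_1||^s$ and $\E|\log|W||^s$ are locally integrable on $\C$ for every $1\le s<\infty$.
\end{theorem}

We can therefore define
\[
U(z):=-\E\log|\phi_1(z)|,\qquad B(z):=\E\log\Big|\frac{W(z)}{\phi_1(z)}\Big|,\qquad \sigma:=\frac1{2\pi}\Delta U,
\]
with the Laplacian taken in the sense of distributions. Let $\mathcal F_j$ be the $\sigma$-algebra generated by the $a_i^{(k)}$ with $i\le j$. For real $f\in C_c^2(\C)$, put
\[
\xi:=\frac1{2\pi}\int\Delta f\,\log|W|\,d^2z,\qquad
V(f):=\E\Big[\big(\E(\xi\,|\,\mathcal F_0)-\E(\xi\,|\,\mathcal F_{-1})\big)^2\Big].
\]
The main theorem reads as follows.

\begin{theorem}\label{theo:main}
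Assume (a1)--(a3). Then $\sigma$ is a probability measure, and
\begin{equation}\label{eq:szego}
\E\log|Q_n|-nU\longrightarrow B\qquad\text{in }L^s_{\rm loc}(\C),\quad 1\le s<\infty.
\end{equation}
Let $f\in C_c^2(D_R)$ be real-valued.
\begin{itemize}
\item[(i)] As $n\to\infty$,
\[
\E\int f\,d\sigma_n=\int f\,d\sigma+\frac1{2\pi n}\int B\,\Delta f\,d^2z+o\Big(\frac1n\Big).
\]
\item[(ii)] There is a constant $C$, depending only on $R$ and $\mu_0,\ldots,\mu_p$, such that for all $n\ge1$ and $2\le s<\infty$, with $s'=s/(s-1)$,
\[
\Big|\E\int f\,d(\sigma_n-\sigma)\Big|\le\frac{Cs^2}{n}\|\Delta f\|_{L^{s'}},\qquad
\Big(\E\Big|\int f\,d(\sigma_n-\sigma)\Big|^s\Big)^{1/s}\le\frac{Cs^3}{\sqrt n}\|\Delta f\|_{L^{s'}}.
\]
\item[(iii)] The variables $\sqrt n\int f\,d(\sigma_n-\sigma)$ converge in distribution to the centered normal law with variance $V(f)\ge0$, and their variances tend to $V(f)$.
\item[(iv)] If $V(f)>0$, then almost surely
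\[
\limsup_{n\to\infty}\sqrt{\frac{n}{2\log\log n}}\int f\,d(\sigma_n-\sigma)=\sqrt{V(f)}.
\]
\end{itemize}
\end{theorem}

By (ii) with $s=4$ and the Borel--Cantelli lemma, $\sigma$ is the almost sure weak limit of $\sigma_n$. If the $\mu_k$ have compact support, the eigenvalues stay in a fixed disk. After a cutoff the theorem then applies to every $C^2$ function, and the limits in \eqref{eq:LP} are the moments of $\sigma$. The orders $1/n$ and $1/\sqrt n$ cannot be improved in general (Remark~\ref{rem:sharp}). The laws may be discrete, and no negative moment is needed: $\mu_p$ may even have an atom at the origin.

The proof rests on a bound for the logarithms of the diagonal entries of $(zI_n-H_n)^{-1}$ that is uniform in $n$ (Theorem~\ref{theo:key}). Estimates for coefficients of random matrix products, such as P\'eneau's \cite[Theorem 1.3]{Pen}, do not provide it. They require invertible factors, and their constants would depend on $z$ in an uncontrolled way. We prove the bound first for large $z$, where there is an invariant cone, and then transfer it to a bounded region. The idea of spreading an estimate from a good parameter by bounding sublevel sets is used in \cite{DD}; see also \cite{KR}. The difficulty here is that the polynomials have degree $n$, and Lemma~\ref{lem:select} replaces them by polynomials whose degree does not depend on $n$. The passage from a bounded defect of additivity to limit theorems is in the spirit of Mathieu and Sisto \cite{MS}.

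The paper is organized as follows. Section~\ref{sec:alg} contains the algebraic preliminaries, and Section~\ref{sec:forms} the transfer argument. The resolvent estimate is obtained in Section~\ref{sec:res}. Theorem~\ref{theo:HP} is proved in Section~\ref{sec:HP}, and Theorem~\ref{theo:main} in Section~\ref{sec:lin}.

\section{Characteristic polynomials and companion matrices}\label{sec:alg}

In this section the coefficients are deterministic. Let $H$ be the bi-infinite matrix with $H(j,j+1)=1$, $H(j+k,j)=a_j^{(k)}$ for $0\le k\le p$, and zeros elsewhere. Let $Q_{[i,l]}$ be the characteristic polynomial of its principal submatrix with indices $i,\ldots,l$. We set $Q_{[i,i-1]}=1$, and $Q_{[i,l]}=0$ for $l<i-1$. Thus $Q_n=Q_{[1,n]}$ and $q_{n,j}=Q_{[j+1,n]}$. We also write $\tilde q_{m,j}:=Q_{[-m,-j-1]}$.

Let $e_0,\ldots,e_p$ be the standard basis of $\C^{p+1}$, and define
\begin{equation}\label{def:A}
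A_j(z):=\begin{pmatrix}
z-a_j^{(0)}&-a_j^{(1)}&\cdots&-a_j^{(p)}\\
1&0&\cdots&0\\
&\ddots&\ddots&\vdots\\
0&&1&0
\end{pmatrix},\qquad S_n:=A_1A_2\cdots A_n,\qquad S_0:=I.
\end{equation}
Let $\tilde S_m$ be the analogous product built from the $b_i^{(k)}$.

\begin{lemma}\label{lem:ident}
For $m,n\ge0$ we have
\begin{gather}
S_ne_0=(q_{n,0},\ldots,q_{n,p})^T,\qquad \tilde S_me_0=(\tilde q_{m,0},\ldots,\tilde q_{m,p})^T,\label{eq:firstcol}\\
Q_{[-m,n]}=z\,q_{n,0}\,\tilde q_{m,0}-\sum_{k=0}^p\sum_{j=0}^k a_{-j}^{(k)}\,q_{n,k-j}\,\tilde q_{m,j}.\label{eq:glue}
\end{gather}
For $n\ge p$ and $1\le k\le p$,
\begin{equation}\label{eq:othercol}
S_ne_k=-\sum_{i=0}^{p-k}a_{n-i}^{(k+i)}\,S_{n-1-i}\,e_0.
\end{equation}
\end{lemma}

Formula \eqref{eq:glue} is taken from \cite[Lemma 2.1]{LP}. We include a short proof.

\begin{proof}
A permutation contributing to the determinant $Q_{[i,l]}$ increases no index by more than one. Its cycles therefore have the form $j\to j+1\to\cdots\to j+k\to j$, with $0\le k\le p$. Hence $Q_{[i,l]}$ is a sum, over the partitions of $[i,l]$ into such intervals, of products of weights. The weight of $\{j\}$ is $z-a_j^{(0)}$, and that of $[j,j+k]$, $k\ge1$, is $-a_j^{(k)}$.

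Sorting the partitions of $[-m,n]$ by the interval containing $0$ gives \eqref{eq:glue}. Sorting the partitions of $[j,n]$, $j\le n$, by their first interval gives
\[
(Q_{[j,n]},\ldots,Q_{[j+p,n]})^T=A_j\,(Q_{[j+1,n]},\ldots,Q_{[j+p+1,n]})^T,
\]
and hence the first formula in \eqref{eq:firstcol}. The second follows by the reflection $j\mapsto-j$. Finally, \eqref{eq:othercol} is obtained by iterating $A_ne_k=-a_n^{(k)}e_0+e_{k+1}$, where $k\geq1$ and $e_{p+1}:=0$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $A(z)$ and $A'(z)$ be matrices of the form \eqref{def:A} whose coefficient vectors differ in exactly one component, of index $h$. Suppose that the coefficients $a^{(k)}$ of $A$ satisfy $a^{(p)}\neq0$. For almost every $z$:
\begin{itemize}
\item[(i)] the $p+1$ eigenvalues of $A(z)$ have distinct moduli;
\item[(ii)] the products of exactly $3p+2$ factors from $\{A(z),A'(z)\}$ span the space of all $(p+1)\times(p+1)$ matrices.
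\end{itemize}
\end{lemma}

\begin{proof}
Part (i) is classical in the theory of Toeplitz matrices, cf.\ \cite{SS}. The eigenvalues are the solutions $\lambda\ne0$ of $z=\lambda+\sum_ka^{(k)}\lambda^{-k}$. If $\lambda$ and $\zeta\lambda$ are two of them with $|\zeta|=1$, where $\zeta=1$ stands for a multiple eigenvalue, then
\[
\lambda^{p+1}=\sum_{k=1}^pa^{(k)}(\zeta^{-1}+\cdots+\zeta^{-k})\lambda^{p-k}.
\]
Each $\zeta$ gives finitely many $\lambda$. The exceptional $z$ thus lie in a semialgebraic set of real dimension at most one.

For (ii), note that $A-A'=c\,e_0e_h^T$ with $c\neq0$. Given $0\le i,j\le p$, put $r=3p-i-j\ge p$. The span contains
\[
A^i(A-A')A^r(A-A')A^j=c^2\,(e_h^TA^re_0)\,(A^ie_0)(e_h^TA^j).
\]
The scalar $e_h^TA^re_0=e_0^TA^{r-h}e_0$ is a monic polynomial in $z$, so it has finitely many zeros. The vectors $A^ie_0$, $0\le i\le p$, form a triangular basis. The rows $e_h^TA^j=e_{p-j}^TA^{p-h}$, $0\le j\le p$, form a basis because $A$ is invertible. This proves (ii).
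\end{proof}

\section{Random linear forms with polynomial coefficients}\label{sec:forms}

The two lemmas of this section do not involve Hessenberg matrices. The first uses the familiar choice of a basis of maximal volume, as in Auerbach's lemma. Members of a list are distinguished by their positions, even if they are equal as vectors.

\begin{lemma}\label{lem:select}
Consider a list consisting of row vectors $F_i,G_i\in\C^d$, $1\le i\le d+1$, and of the $d$ coordinate row vectors. Suppose that for some $T>0$ and some column vector $x$,
\[
|F_ix|>T|G_ix|,\qquad 1\le i\le d+1.
\]
Then there are an index $i$ and members $L_2,\ldots,L_d$ of the list, other than $F_i$ and $G_i$, such that
\[
|\det(F_i,L_2,\ldots,L_d)|>\frac T{2d}\,|\det(G_i,L_2,\ldots,L_d)|.
\]
\end{lemma}

\begin{proof}
Normalize the members of the list by setting $\hat F_i=F_i/|F_ix|$, $\hat G_i=TG_i/|F_ix|$, and $\hat L=L/\|x\|_\infty$ if $L$ is a coordinate row. Then $|\hat Lx|\le1$ for every member $L$, and $|\hat F_ix|=1$.

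Choose members $L_1,\ldots,L_d$ maximizing $|\det(\hat L_1,\ldots,\hat L_d)|$. The maximum $J$ is positive. Since there are $d+1$ pairs, for some $i$ neither $F_i$ nor $G_i$ has been chosen. Write $\hat F_i=\sum_bc_b\hat L_b$. Evaluation at $x$ gives $\sum_b|c_b|\ge1$, so after reordering we may assume $|c_1|\ge1/d$. Then
\[
|\det(\hat F_i,\hat L_2,\ldots,\hat L_d)|\ge J/d,\qquad |\det(\hat G_i,\hat L_2,\ldots,\hat L_d)|\le J.
\]
Removing the normalizations gives the result.
\end{proof}

Let $\Gamma_N:=\{w\in\C:e^{2N}\le|w|\le2e^{2N}\}$. It is essential that no restriction is placed on the function $x(z)$ in the next lemma.

\begin{lemma}\label{lem:transfer}
Let $N\ge1$, and let $(F,G)$ be a random pair of row vectors of length $d$ whose entries are polynomials of degree at most $3N$. Assume that
\begin{equation}\label{eq:hyp}
\PP\big(|F(w)x|>e^{3N}|G(w)x|\big)\le\eta\qquad\text{for all }w\in\Gamma_N,\ x\in\C^d.
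\end{equation}
Then for every non-random Borel function $x:D_R\to\C^d$,
\[
\int_{D_R}\PP\big(|F(z)x(z)|>e^{CN^2}|G(z)x(z)|\big)\,d^2z\le C\,(\eta+e^{-N})^{1/(d+1)},
\]
where $C$ depends only on $d$ and $R$.
\end{lemma}

\begin{proof}
Let $\mathbf z$ and $\mathbf w$ be uniformly distributed on $D_R$ and $\Gamma_N$, independent of each other and of all other variables. Their densities are at most $1$, so $\E|\mathbf z-\lambda|^{-1}$ and $\E|\mathbf w-\lambda|^{-1}$ are bounded by an absolute constant for all $\lambda\in\C$. Since $|\mathbf z-\mathbf w|\le R+2e^{2N}$, we get
\[
\E\frac{|\mathbf z-\lambda|}{|\mathbf w-\lambda|}+\E\frac{|\mathbf w-\lambda|}{|\mathbf z-\lambda|}\le Ce^{2N}.
\]
Let $P$ be a fixed polynomial of degree $g$, $1\le g\le3dN$. Factoring $P$ and using the arithmetic-geometric mean inequality, we obtain $\E|P(\mathbf z)/P(\mathbf w)|^{\pm1/g}\le Ce^{2N}$. Put $K=e^{9dN^2}$, so that $K^{1/g}\geq e^{3N}$. By Markov's inequality,
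\begin{equation}\label{eq:compare}
\PP\big(|P(\mathbf z)|>K|P(\mathbf w)|\big)+\PP\big(|P(\mathbf w)|>K|P(\mathbf z)|\big)\le Ce^{-N}.
\end{equation}
This also holds for constant $P$, including $P=0$.

Let $T=2de^{3N}K^2$ and $\beta(z)=\PP(|F(z)x(z)|>T|G(z)x(z)|)$. Take independent copies $(F_i,G_i)$, $1\le i\le d+1$, of $(F,G)$. At a given $z$, they satisfy the hypothesis of Lemma~\ref{lem:select} with $x=x(z)$ with probability $\beta(z)^{d+1}$. Therefore
\begin{equation}\label{eq:union}
\E\,\beta(\mathbf z)^{d+1}\le\sum\PP\big(|P_1(\mathbf z)|>e^{3N}K^2|P_2(\mathbf z)|\big),
\end{equation}
where $P_1=\det(F_i,L_2,\ldots,L_d)$ and $P_2=\det(G_i,L_2,\ldots,L_d)$. The sum runs over the at most $(d+1)(3d)^{d-1}$ choices of $i$ and of the positions of $L_2,\ldots,L_d$.

Fix one choice. The polynomials $P_1,P_2$ have degree at most $3dN$. We can write $P_1=F_iv$ and $P_2=G_iv$, where the vector $v$ of cofactors is independent of $(F_i,G_i)$. Apply \eqref{eq:hyp} conditionally on $v$ and $\mathbf w$, and \eqref{eq:compare} conditionally on the copies. Outside an event of probability at most $\eta+Ce^{-N}$,
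\[
|P_1(\mathbf z)|\le K|P_1(\mathbf w)|\le e^{3N}K|P_2(\mathbf w)|\le e^{3N}K^2|P_2(\mathbf z)|.
\]
So \eqref{eq:union} is at most $C(\eta+e^{-N})$. H\"older's inequality and the bound $T\le e^{CN^2}$ finish the proof.
\end{proof}

\section{Diagonal entries of the resolvent}\label{sec:res}

From now on (a1)--(a3) are in force, and $h$ is an index such that $\mu_h$ is not a point mass. Positive constants $c,C$ depend only on $R$ and the $\mu_k$. We work on the product probability space $\Omega$, with the ergodic shift $\tau$ given by $a_j^{(k)}\circ\tau=a_{j+1}^{(k)}$. The norm of $L^s(\Omega\times D_R,\PP\otimes d^2z)$ is denoted by $\|\cdot\|_s$.

For $n\ge0$ and $N\geq1$, define
\[
T_{n,N}:=\begin{cases}S_N,&n>N,\\ S_ne_0e_0^T,&n\le N,\end{cases}
\qquad
x_{n,N}:=\begin{cases}A_{N+1}\cdots A_ne_0,&n>N,\\ e_0,&n\le N.\end{cases}
\]
Then $S_ne_0=T_{n,N}\,x_{n,N}$, the two factors are independent, and the entries of $T_{n,N}$ have degree at most $N$. Let $\mathcal K:=\{y\in\C^{p+1}:|e_0^Ty|=\|y\|_\infty\}$. Note that $0\in\mathcal K$.

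\begin{lemma}\label{lem:cone}
There is $N_0$ such that for all $N\ge N_0$, $n\ge0$, $w\in\Gamma_N$ and $x\in\C^{p+1}$,
\[
\PP\big(T_{n,N}(w)x\notin\mathcal K\big)\le Ce^{-cN}.
\]
\end{lemma}

\begin{proof}
The support of $\mu_h$ has at least two points, so there is $\theta\in(0,1)$ with
\begin{equation}\label{eq:theta}
\mu_h(\{a:|a-\zeta|\ge\theta\})\ge\theta\qquad\text{for all }\zeta\in\C.
\end{equation}
Let $\mathcal K'=\{y:|e_0^Ty|\ge\theta^p\|y\|_\infty\}\supset\mathcal K$. Let $E$ be the event that $|a_j^{(k)}|\le e^N$ for $1\le j\le N$ and all $k$. By (a2), $\PP(E^c)\le CNe^{-\delta N}$. On $E$, for $y\in\mathcal K'$ and $1\le j\le N$,
\[
|e_0^TA_j(w)y|\ge\big(\theta^pe^{2N}-(p+1)e^N\big)\|y\|_\infty\ge\|y\|_\infty,
\]
provided $N_0$ is large. Thus on $E$ each of these $A_j(w)$ maps $\mathcal K'$ into $\mathcal K$. Since $e_0e_0^Tx\in\mathcal K$, this settles the case $n\le N$.

Let $n>N$. Put $Y_0=x$ and $Y_i=A_{N+1-i}(w)Y_{i-1}$, so that $Y_N=S_N(w)x$. We can write $Y_i=(y_i,y_{i-1},\ldots,y_{i-p})^T$, where
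\[
y_i=wy_{i-1}-\sum_{k=0}^pa_{N+1-i}^{(k)}\,y_{i-1-k},\qquad 1\le i\le N.
\]
Call $i$ \emph{good} if $|y_i|\ge\theta|y_{i-1-h}|$. Apply \eqref{eq:theta} to $a_{N+1-i}^{(h)}$ with all other variables fixed. It shows that, conditionally on the preceding steps, $i$ is good with probability at least $\theta$. Consequently, outside an event of probability at most $(1-\theta^{2p+1})^{\lfloor(N-1)/(2p+1)\rfloor}$, there are $2p+1$ consecutive good indices $t-p,\ldots,t+p$ in $[1,N-1]$.

In that case let $M=\|Y_t\|_\infty=|y_{i_0}|$, where $t-p\le i_0\le t$. Advancing from $i_0$ in steps of length $h+1$, we enter $[t,t+p]$ after at most $p$ steps, each ending at a good index. So some $i\in[t,t+p]$ satisfies $|y_i|\ge\theta^pM$. For the smallest such $i$, all other components of $Y_i$ have modulus at most $M$, and hence $Y_i\in\mathcal K'$. Since $i<N$, on $E$ we conclude that $Y_N\in\mathcal K$.
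\end{proof}

For $m,n\ge0$, define
\begin{equation}\label{def:Wmn}
W_{m,n}:=\frac{Q_{[-m,-1]}\,Q_{[1,n]}}{Q_{[-m,n]}}.
\end{equation}
By Cramer's rule, $(zI_n-H_n)^{-1}(j,j)=W_{j-1,n-j}(z)\circ\tau^j$.

\begin{theorem}\label{theo:key}
Under (a1)--(a3), for all $m,n\ge0$ and $t>0$,
\[
\int_{D_R}\PP\big(\,\big|\log|W_{m,n}(z)|\big|>t\big)\,d^2z\le Ce^{-c\sqrt t}.
\]
In particular,
\begin{equation}\label{eq:key}
\big\|\log|W_{m,n}|\big\|_s\le Cs^2,\qquad 1\le s<\infty.
\end{equation}
\end{theorem}

\begin{proof}
Let $N$ be large, and let $\tilde T_{m,N}$, $\tilde x_{m,N}$ be built from the $b_i^{(k)}$. For a $(p+1)\times(p+1)$ matrix $X$, put $Z=T_{n,N}(z)\,X\,\tilde T_{m,N}(z)^T$ and
\[
G(z)X:=Z(0,0),\qquad F(z)X:=z\,Z(0,0)-\sum_{k=0}^p\sum_{j=0}^ka_{-j}^{(k)}\,Z(k-j,j).
\]
These are random linear forms in $X\in\C^d$, $d=(p+1)^2$, with polynomial coefficients of degree at most $2N+1\le3N$.

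Fix $X$ and take $z=w\in\Gamma_N$. The matrices $T_{n,N}$ and $\tilde T_{m,N}$ are independent. Apply Lemma~\ref{lem:cone} to each column of $Z$, conditionally on $\tilde T_{m,N}$, and to the row of index $0$, conditionally on $T_{n,N}$. Together with (a2), this shows that outside an event of probability at most $Ce^{-cN}$,
\[
|Z(i,j)|\le|Z(0,j)|\le|Z(0,0)|\quad(0\le i,j\le p),\qquad |a_{-j}^{(k)}|\le e^N\quad(0\le j\le k\le p).
\]
For $N$ larger than a constant, these inequalities imply
\[
|G(w)X|\le|F(w)X|\le e^{3N}|G(w)X|.
\]
Hence both $(F,G)$ and $(G,F)$ satisfy \eqref{eq:hyp} with $\eta=Ce^{-cN}$.

Now let $X(z)=x_{n,N}(z)\,\tilde x_{m,N}(z)^T$. This random function is independent of $(F,G)$, and Lemma~\ref{lem:ident} gives
\[
G(z)X(z)=Q_{[-m,-1]}(z)\,Q_{[1,n]}(z),\qquad F(z)X(z)=Q_{[-m,n]}(z).
\]
Conditioning on $X(\cdot)$ and applying Lemma~\ref{lem:transfer} to both pairs, we get
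\[
\int_{D_R}\PP\big(\,\big|\log|W_{m,n}(z)|\big|>CN^2\big)\,d^2z\le Ce^{-cN}
\]
for all large $N$, uniformly in $m$ and $n$. This is the first assertion. Integrating it against $st^{s-1}dt$ bounds the $s$-th moment by $Cc^{-2s}\Gamma(2s+1)$, which gives \eqref{eq:key}.
\end{proof}

Removing an endpoint from an interval multiplies its characteristic polynomial by a shift of some $W_{0,r}$ or $W_{r,0}$. In particular $\|\log|Q_n|\|_s<\infty$ for all $s<\infty$. We write
\[
u_n:=\E\log|Q_n|,\qquad \Pi_j:=\E(\,\cdot\,|\,\mathcal F_j)-\E(\,\cdot\,|\,\mathcal F_{j-1}).
\]

\begin{corollary}\label{cor:gamma}
There is a non-random function $\gamma$ on $\C$ such that for all $n\ge1$ and $2\le s<\infty$,
\begin{equation}\label{eq:bounds}
\|u_n-n\gamma\|_s\le Cs^2,\qquad \big\|\log|Q_n|-u_n\big\|_s\le Cs^3\sqrt n.
\end{equation}
For almost every $z$, $\frac1n\log|Q_n(z)|\to\gamma(z)$ almost surely.
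\end{corollary}

\begin{proof}
Put $v_n=u_{n-1}$ for $n\geq1$. By \eqref{def:Wmn} and stationarity,
\begin{equation}\label{eq:additive}
v_m+v_n-v_{m+n}=\E\log|W_{m-1,n-1}|.
\end{equation}
Induction and \eqref{eq:key} give $\|v_{mn}-mv_n\|_s\le Cs^2m$, that is,
\[
\Big\|\frac{v_{mn}}{mn}-\frac{v_n}n\Big\|_s\le\frac{Cs^2}n.
\]
The same bound holds with $m$ and $n$ interchanged, so $(v_n/n)$ is a Cauchy sequence. Its limit $\gamma$ does not depend on $s$ or $R$, and letting $m\to\infty$ yields $\|v_n-n\gamma\|_s\le Cs^2$. Since $v_1=0$, we also have $\|\gamma\|_s\le Cs^2$. This proves the first bound.

The polynomials $Q_{[1,j-1]}$ and $Q_{[j+1,n]}$ do not involve $a_j^{(0)},\ldots,a_j^{(p)}$, so $\Pi_j$ annihilates the logarithms of their moduli. Hence
\[
\log|Q_n|-u_n=\sum_{j=1}^nd_j,\qquad d_j:=\Pi_j\log|Q_n|=-\Pi_j\big(\log|W_{j-1,n-j}|\circ\tau^j\big),
\]
and $\|d_j\|_s\le Cs^2$. Burkholder's inequality \cite{Bur} states that $\E|\sum d_j|^s\le(s-1)^s\,\E(\sum d_j^2)^{s/2}$ for real martingale differences and $s\ge2$. We integrate it in $z$ and use Minkowski's inequality to get
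\[
\Big\|\sum_jd_j\Big\|_s\le(s-1)\Big(\sum_j\|d_j\|_s^2\Big)^{1/2}\le Cs^3\sqrt n.
\]
Finally, \eqref{eq:bounds} gives $\sum_n\|n^{-1}\log|Q_n|-\gamma\|_4^4<\infty$, which implies the last assertion.
\end{proof}

\section{Convergence of the Hermite-Pad\'e approximants}\label{sec:HP}

For a matrix $M$, let $\|M\|$ be its Euclidean operator norm and $\wedge^2M$ its second exterior power. For $M\neq0$, the ratio of the second singular value to the first is
\[
\rho(M):=\frac{\|{\wedge^2M}\|}{\|M\|^2}\in[0,1].
\]
The next lemma says that the top Lyapunov exponent is simple for almost every $z$. Results of this type go back to Guivarc'h and Raugi \cite{GR}. P\'eneau \cite{Pen} extended them to singular matrices, using alignment inequalities like \eqref{eq:align} and \eqref{eq:rho} below. In our situation Theorem~\ref{theo:key} allows a short direct proof.

\begin{lemma}\label{lem:gap}
For almost every $z$, almost surely, $\lim_{n}\frac1n\log\|{\wedge^2S_n(z)}\|<2\gamma(z)$. The limit may be $-\infty$.
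\end{lemma}

\begin{proof}
Let $n\ge2p$. By \eqref{eq:firstcol} and \eqref{eq:othercol},
\[
0\le\log\frac{\|S_n\|}{|Q_n|}\le C+\log\Big(1+\sum_{i,k=0}^p|a_{n-i}^{(k)}|\Big)+\sum_{i,j=0}^p\bigg|\log\Big|\frac{Q_{[j+1,n-i]}}{Q_{[1,n]}}\Big|\bigg|.
\]
Each quotient in the last sum results from removing at most $2p$ endpoints. By \eqref{eq:key}, (a2) and \eqref{eq:bounds}, the functions $\E\log\|S_n\|-n\gamma$ are therefore bounded in $L^1(D_R)$. Fatou's lemma shows that for almost every $z$,
\begin{equation}\label{eq:fatou}
\liminf_{n\to\infty}\big|\E\log\|S_n(z)\|-n\gamma(z)\big|<\infty.
\end{equation}

By (a3), the support of $\mu_0\times\cdots\times\mu_p$ contains two vectors as in Lemma~\ref{lem:generic}. Let $A,A'$ be the corresponding matrices. Fix $z$ for which \eqref{eq:fatou} and the conclusions of Lemma~\ref{lem:generic} hold, and for which $Q_n(z)\ne0$ almost surely for all $n$. Almost every $z$ has these properties. Every product of consecutive factors $A_j(z)$ is then nonzero almost surely. We claim that
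\begin{equation}\label{eq:claim}
\E\log\rho(S_n)\longrightarrow-\infty.
\end{equation}

Put $L=3p+2$. There is $\kappa\in(0,1)$, depending on $z$, such that for all nonzero matrices $M,M'$,
\begin{equation}\label{eq:align}
\PP\big(\|MS_LM'\|>\kappa\|M\|\|S_L\|\|M'\|\big)>\kappa.
\end{equation}
Indeed, let $\|M\|=\|M'\|=1$. By Lemma~\ref{lem:generic}(ii), $MSM'\neq0$ for some $S$ in the support of $S_L$, so \eqref{eq:align} holds for this pair with some $\kappa$. The probability is lower semicontinuous in $(M,M')$ by Fatou's lemma, so the same $\kappa$ works in a neighborhood. Compactness gives a uniform $\kappa$. On the event in \eqref{eq:align}, submultiplicativity of $\|{\wedge^2(\cdot)}\|$ yields
\begin{equation}\label{eq:rho}
\rho(MS_LM')\le\kappa^{-2}\rho(M)\rho(M').
\end{equation}

Let $0<\epsilon<\kappa^2$. By Lemma~\ref{lem:generic}(i), $\rho(A^r)\to0$. Since $A^r$ lies in the support of $S_r$, there is $r$ with $\eta:=\PP(\rho(S_r)<\kappa^2\epsilon)>0$. Apply \eqref{eq:align} and \eqref{eq:rho} to the middle factor $A_{n+1}\cdots A_{n+L}$ of $S_{n+L+r}$. We get
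\[
\PP\big(\rho(S_{n+L+r})<\epsilon\,\big|\,\mathcal F_n\big)\ge\kappa\eta\qquad\text{for all }n\geq0.
\]
So the stopping time $\nu=\inf\{n:\rho(S_n)<\epsilon\}$ is almost surely finite. On the event $\{\nu=t\}$, with $t\le n-L$, apply the same two inequalities conditionally on $\mathcal F_t$ and on $M'=A_{t+L+1}\cdots A_n$, with $M=S_t$. Summing over $t$ gives
\[
\PP\big(\rho(S_n)\le\epsilon\kappa^{-2}\big)\ge\kappa\,\PP(\nu\le n-L).
\]
Since $\rho\le1$, it follows that $\limsup_n\E\log\rho(S_n)\le\kappa\log(\epsilon\kappa^{-2})$. The constant $\kappa$ does not depend on $\epsilon$, so \eqref{eq:claim} is proved.

We have $\E\log\|{\wedge^2S_n}\|=2\,\E\log\|S_n\|+\E\log\rho(S_n)$. By \eqref{eq:fatou} and \eqref{eq:claim}, this is less than $2n\gamma(z)$ for some $n$. As $\E\log^+\|A_1\|<\infty$, Kingman's subadditive ergodic theorem shows that $\frac1n\log\|{\wedge^2S_n}\|$ converges almost surely to $\inf_n\frac1n\E\log\|{\wedge^2S_n}\|<2\gamma(z)$.
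\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:HP}]
By \eqref{eq:firstcol}, $Q_nq_{n+1,j}-q_{n,j}Q_{n+1}$ is a coordinate of $S_ne_0\wedge S_nA_{n+1}e_0$. Hence
\[
\Big|\frac{q_{n+1,j}}{Q_{n+1}}-\frac{q_{n,j}}{Q_n}\Big|\le\frac{\|{\wedge^2S_n}\|\,\|A_{n+1}\|}{|Q_nQ_{n+1}|}.
\]
By (a2) and the Borel--Cantelli lemma, $\frac1n\log\|A_{n+1}\|\to0$ almost surely. Corollary~\ref{cor:gamma} and Lemma~\ref{lem:gap} now show that, for almost every $z$, the right-hand side almost surely decays geometrically. By Fubini's theorem, the limits \eqref{def:phi} exist with the stated rate. The same holds for the $\psi_j$.

By \eqref{eq:glue}, $1/W_{m,n}$ converges almost everywhere on $\Omega\times\C$, as $\min(m,n)\to\infty$, to the denominator in \eqref{def:W}. Also $q_{n,1}/Q_n=W_{0,n-1}\circ\tau$. Fatou's lemma and \eqref{eq:key} give $\|\log|W|\|_s\le Cs^2$ and $\|\log|\phi_1|\|_s\le Cs^2$. In particular $W$ and $\phi_1$ are finite and nonzero almost everywhere.
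\end{proof}

Since \eqref{eq:key} holds for every $s$, uniform integrability strengthens these limits. For every $s<\infty$,
\begin{equation}\label{eq:Ls}
\lim_{\min(m,n)\to\infty}\big\|\log|W_{m,n}|-\log|W|\big\|_s=0,\qquad
\lim_{n\to\infty}\big\|\log|q_{n,1}/Q_n|-\log|\phi_1|\big\|_s=0.
\end{equation}

\section{Linear statistics of the eigenvalues}\label{sec:lin}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We begin with \eqref{eq:szego}. Recall that $v_n=u_{n-1}$ and $v_n/n\to\gamma$. Telescoping and \eqref{eq:additive} give, in $L^s(D_R)$,
\[
v_n-n\gamma=\sum_{i=0}^\infty2^{-i-1}\big(2v_{2^in}-v_{2^{i+1}n}\big)=\sum_{i=0}^\infty2^{-i-1}\,\E\log|W_{2^in-1,\,2^in-1}|.
\]
By \eqref{eq:Ls}, it follows that $u_n-(n+1)\gamma\to\E\log|W|$. In particular $u_n-u_{n-1}\to\gamma$. On the other hand, $u_n-u_{n-1}=-\E\log|q_{n,1}/Q_n|\to U$. Thus $\gamma=U$, and $u_n-nU\to U+\E\log|W|=B$.

Let $X_{[i,l]}$ be the sum of $f$ over the zeros of $Q_{[i,l]}$, and put $\bar X_{[i,l]}=X_{[i,l]}-\E X_{[i,l]}$. Green's formula gives
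\begin{equation}\label{eq:green}
n\int f\,d\sigma_n=X_{[1,n]}=\frac1{2\pi}\int\Delta f\,\log|Q_n|\,d^2z.
\end{equation}
So $\E\sigma_n\to\sigma$ as distributions. For $|z|=r$, Hadamard's inequality gives $|Q_n(z)|\le\prod_{j=1}^n(r+1+\sum_k|a_j^{(k)}|)$. By Jensen's formula,
\[
\E\,\sigma_n(\{|x|>er\})\le\E\int\log^+\frac{|x|}r\,d\sigma_n(x)\le\E\log\Big(1+\frac{1+\sum_k|a_1^{(k)}|}r\Big).
\]
The last expression tends to $0$ as $r\to\infty$. Hence $(\E\sigma_n)$ is tight, and $\sigma$ is a probability measure. Part (i) follows from \eqref{eq:green} and \eqref{eq:szego}. Part (ii) follows from \eqref{eq:green}, \eqref{eq:bounds} and H\"older's inequality.

To prove (iii), let $\xi_{m,n}=\frac1{2\pi}\int\Delta f\,\log|W_{m,n}|\,d^2z$. By \eqref{eq:key} and \eqref{eq:Ls}, these variables are bounded in every $L^s(\Omega)$, $s<\infty$, and converge there to $\xi$ as $\min(m,n)\to\infty$. By \eqref{def:Wmn},
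\begin{equation}\label{eq:cut}
X_{[i,l]}=X_{[i,j-1]}+X_{[j+1,l]}-\xi_{j-i,l-j}\circ\tau^j,\qquad i\le j\le l.
\end{equation}
As in Corollary~\ref{cor:gamma}, this gives $\bar X_{[1,n]}=-\sum_{j=1}^n\Pi_j(\xi_{j-1,n-j}\circ\tau^j)$. Put
\[
M_n:=-\sum_{j=1}^n\Pi_j(\xi\circ\tau^j)=-\sum_{j=1}^n(\Pi_0\xi)\circ\tau^j.
\]
The $\Pi_j$ are mutually orthogonal projections in $L^2(\Omega)$, so
\[
\E(\bar X_{[1,n]}-M_n)^2\le\sum_{j=1}^n\E(\xi_{j-1,n-j}-\xi)^2=o(n).
\]
The increments of $M_n$ are stationary ergodic martingale differences with finite variance $V(f)$. For such sums $M_n/\sqrt n$ converges in distribution to $N(0,V(f))$, by the Billingsley--Ibragimov theorem \cite{Bil}. Also $\E M_n^2=nV(f)$, and $\E X_{[1,n]}=n\int f\,d\sigma+O(1)$. This proves (iii).

For (iv), consider the independent centered variables $Z_i=\bar X_{[(i-1)^3+1,\,i^3-1]}$, $i\ge1$. By (ii) and (iii),
\[
\|Z_i\|_{L^s(\Omega)}=O(i)\quad\text{for each }s<\infty,\qquad \Sigma_r:=\sum_{i=1}^r\E Z_i^2\sim V(f)\,r^3.
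\]
Let $r^3\le n<(r+1)^3$, and apply \eqref{eq:cut} successively at $j=1^3,2^3,\ldots,r^3$. The difference $\bar X_{[1,n]}-\sum_{i\le r}Z_i$ consists of $\bar X_{[r^3+1,n]}$ and $r$ centered shifts of variables $-\xi_{m,m'}$. Its norm in each $L^s(\Omega)$ is therefore $O(n^{1/3})$. By Markov's inequality and the Borel--Cantelli lemma, it is almost surely $O(n^{2/5})$.

Kolmogorov's law of the iterated logarithm \cite[Chapter X]{Pet} concerns independent centered variables whose variance sums $\Sigma_r$ tend to infinity and whose $r$-th term is bounded by a constant that is $o(\sqrt{\Sigma_r/\log\log\Sigma_r})$. It states that their partial sums, divided by $\sqrt{2\Sigma_r\log\log\Sigma_r}$, have upper limit $1$ almost surely. Let $Z_i'=Z_i\mathbf 1_{\{|Z_i|\le i^{5/4}\}}$. Both $\PP(Z_i\ne Z_i')$ and $\|Z_i-Z_i'\|_{L^2(\Omega)}$ decay faster than any power of $i$. So the law applies to $Z_i'-\E Z_i'$, whose variance sums are $\Sigma_r+O(1)$ and whose partial sums almost surely differ from those of $Z_i$ by a bounded amount. Since $r^3/n\to1$, (iv) follows.
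\end{proof}

The dependence on $s$ in Theorem~\ref{theo:main}(ii) gives a version of the estimate on small scales.

\begin{corollary}
Assume (a1)--(a3). Let $f\in C_c^2(D_1)$ be real, and put $f_r(z)=f((z-z_0)/r)$, where $|z_0|\le R$ and $0<r\le e^{-2}$. Then for all $n\ge1$,
\[
\Big|\E\sum_{i=1}^nf_r(\lambda_{i,n})-n\int f_r\,d\sigma\Big|\le C\,\|\Delta f\|_{L^\infty}\log^2\frac1r.
\]
\end{corollary}

\begin{proof}
We have $\|\Delta f_r\|_{L^{s'}}=r^{-2/s}\|\Delta f\|_{L^{s'}}$. Apply (ii) on $D_{R+1}$ with $s=\log(1/r)$.
\end{proof}

\begin{remark}\label{rem:sharp}
Suppose that the $\mu_k$ have compact support, so that real and imaginary parts of polynomials can be used as test functions. From $\tr(H_n^2)=\sum_{j\le n}(a_j^{(0)})^2+2\sum_{j<n}a_j^{(1)}$ we get
\[
\E\int x^2\,d\sigma_n=\int x^2\,d\sigma-\frac2n\,\E a_1^{(1)}.
\]
So the order $1/n$ is attained whenever $\E a_1^{(1)}\ne0$. Next, let $h$ be the smallest index for which $\mu_h$ is not a point mass. Counting closed paths shows that $\tr(H_n^{h+1})$ equals $(h+1)\sum_{j\le n-h}a_j^{(h)}$ plus a non-random term. Hence $V(f)>0$ for the real or the imaginary part of $x^{h+1}$. The order $1/\sqrt n$ is thus attained for every choice of compactly supported laws satisfying (a3).
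\end{remark}

\end{document}
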